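\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,array}
\usepackage[font=small]{caption}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ghat}{\widehat{G}}
\newcommand{\what}{\widehat{w}}
\newcommand{\qhat}{\widehat{q}}
\newcommand{\tstar}{t^{\star}}
\newcommand{\Dtr}{\mathcal{D}_{\mathrm{tr}}}

\title{Does a censoring-weighted coverage floor need weighted exchangeability?\\
A leave-one-out proof for cause-of-failure prediction sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal prediction sets for a competing-risks label can be calibrated under
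right censoring by inverse-probability weighting. Yang and Zhao (2026) prove that
such sets cover with probability at least $1-\alpha-\Delta_w$, where $\Delta_w$
measures the error of the censoring model. Their proof conditions on the number of
complete cases, establishes weighted exchangeability, and then calls on two results
about covariate shift. We prove the same theorem from one deterministic inequality
and one conditional expectation, using no outside result and no change of measure.
Censored subjects stay in the sample with weight zero, and each subject takes a
turn as the test subject. We also lower the constant in the bound on $\Delta_w$
from $g_{\min}^{-2}$ to $g_{\min}^{-1}$, where $g_{\min}$ is the positivity bound,
and show that this constant is the best possible.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A cause-of-failure prediction set should contain a subject's status at a fixed
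horizon, either a cause or freedom from events, with probability $1-\alpha$. Right
censoring hides that status for part of the calibration sample. Yang and Zhao
(2026) calibrate on the remaining, label-complete, subjects and weight each by the
inverse of its estimated probability of being observed. The weight of the test
subject is unknown, so they replace it by an upper bound, which they call the atom.
Their Theorem~1 is a finite-sample lower bound on the coverage of this procedure.

Their proof begins as the procedure does, by discarding the censored subjects. What
is left has a random size and a different law from the test subject, and most of
the argument goes into repairing those two defects. Before anything is discarded,
however, the calibration and test subjects are i.i.d. We work with that full
sample, and obtain two results.
\begin{enumerate}
\item \emph{The floor follows from ordinary symmetry.} Run the procedure on each
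subject in turn, calibrating on all the others. A look at the missed subject with
the smallest score shows that the missed subjects hold at most a fraction $\alpha$
of the total weight (Lemma~\ref{lem:loo}). Taking expectations, and averaging over
the censoring time of the test subject, gives the floor (Theorem~\ref{thm:main}).
The assumptions, the procedure and the penalty are those of Yang and Zhao.
Table~\ref{tab:compare} sets the two proofs side by side.

\item \emph{The penalty costs one power of the positivity bound.} The original
bound on $\Delta_w$ has the constant $g_{\min}^{-2}$. Writing $\Delta_w$ as the
mean of a positive part gives $g_{\min}^{-1}$ in two lines, and no smaller constant
works (Remark~\ref{rem:sharp}).
\end{enumerate}
The complete proofs are in Appendix~\ref{sec:proofs}. Oracle weights, other atoms
and per-cause thresholds are handled by the same argument in
Appendix~\ref{sec:variants}.

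\begin{table}[t]
\centering
\caption{How each proof deals with each feature of the procedure.}
\label{tab:compare}
\small
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.41\textwidth}>{\raggedright\arraybackslash}p{0.33\textwidth}@{}}
\toprule
 & Yang and Zhao (2026) & this paper \\
\midrule
censored subjects &
Condition on the number of complete cases, identify their law, and average over
that number. &
Give them weight $0$. \\
\addlinespace
symmetry &
Condition on a multiset and compute assignment probabilities (their Lemma~1). &
Swap two i.i.d.\ subjects. \\
\addlinespace
the quantile &
Cite the weighted quantile lemma of Tibshirani et al.\ (2019). &
Take the smallest missed score. \\
\addlinespace
estimated weights &
Normalise a likelihood ratio and cite Lei and Cand\`es (2021), who pass through a
tilted law. &
One conditional mean and one pointwise inequality. \\
\addlinespace
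the atom &
Reopen the proof of Lei and Cand\`es in a separate lemma (their Lemma~3). &
The last step of \eqref{eq:chain}. \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.} The only earlier proof of the theorem that we know is
that of Yang and Zhao (2026). By their account it adapts an argument of Yi et al.\
(2025) for event times. It rests on the weighted exchangeability of Tibshirani et
al.\ (2019), and the total-variation form of the penalty comes from Lei and
Cand\`es (2021). An upper bound stands in for an unknown test weight in Jin, Ren
and Cand\`es (2023) and in Yin et al.\ (2024).

For weighted ranks, the basic deterministic inequality is Lemma~A.1 of Harrison
(2012), which also underlies the count of ``strange'' points in Barber et al.\
(2023). Our Lemma~\ref{lem:loo} is a version of it with the atom built in, and we
do not claim it as new. The nearest formulation is that of Li (2026, Propositions~3
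and~4), who characterises validity under a known covariate shift by a weighted sum
of leave-one-out coverage probabilities. Barber and Tibshirani (2025) derive
weighted conformal prediction from a general theorem with a total-variation error.
Inserted into Yang and Zhao's proof, these arguments could replace the cited
results. The reduction to a covariate-shift problem and the comparison of atoms
would remain.

For missing outcomes, giving weight zero to incomplete subjects is the usual
convention of inverse-probability weighting (Robins, Rotnitzky and Zhao, 1994). The
closest conformal use of it that we know is by Paul et al.\ (2025), who combine an
estimating equation over the whole sample with the conformal risk control of
Angelopoulos et al.\ (2024). Their threshold and error term differ from those
studied here. The risk-control argument also needs a second threshold, computed
from the calibration and test subjects together, and a comparison between the two.
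Mao (2026) treats censored life histories through concentration inequalities, which
leave a sampling term of order $n^{-1/2}$ in the coverage bound. What we add to
these known devices is the observation that they yield Yang and Zhao's exact
penalty directly, because the event of a miss does not involve the test subject's
censoring time.

\section{Problem and procedure}
\label{sec:setup}

We keep the setting and most of the notation of Yang and Zhao. A subject is a tuple
$(X,T,\varepsilon,C)$ of covariates, event time, cause in $\{1,\dots,K\}$ and
censoring time. For a horizon $\tstar>0$ put
\[
Y=\varepsilon\,\1\{T\le\tstar\},\qquad m=\min(T,\tstar),\qquad
\Delta=\1\{C\ge m\}.
\]
The target is the label $Y$, and both $Y$ and $m$ are observed when $\Delta=1$. Let
$G(u\mid x)=\Prob(C\ge u\mid X=x)$.

A training sample $\Dtr$ supplies class probabilities $\pi_\ell(x)$ and an estimate
$\Ghat$ of $G$. The score is $V=1-\pi_Y(X)$, and a threshold $q$ defines the set
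$S_q(x)=\{\ell:1-\pi_\ell(x)\le q\}$. Thus $Y\in S_q(X)$ exactly when $V\le q$. The
estimate $\Ghat(\cdot\mid x)$ is a non-increasing survival curve that has been
floored at a constant $g_{\min}\in(0,1]$, so $g_{\min}\le\Ghat\le1$. Define
\[
\what=\frac1{\Ghat(m\mid X)},\qquad W=\Delta\,\what,\qquad
A=\frac1{\Ghat(\tstar\mid X)}.
\]
Here $A$ is Yang and Zhao's atom $A_{\mathrm{env}}$. Since $m\le\tstar$, we have
$0\le W\le\what\le A$.

Subjects $1,\dots,n$ form the calibration sample and subject $n+1$ is the test
subject, whose index we usually drop. Its censoring time is latent and the
procedure never uses it. Fix $\alpha\in(0,1)$. For $j=1,\dots,n+1$ let
\begin{equation}\label{eq:qhat}
\qhat_j=\inf\Big\{q:\ \sum_{i\ne j}W_i\1\{V_i\le q\}\ \ge\
(1-\alpha)\Big(\sum_{i\ne j}W_i+A_j\Big)\Big\},
\end{equation}
where $i$ ranges over $1,\dots,n+1$ and $\inf\emptyset=+\infty$. The procedure
outputs $S_{\qhat}(X)$ with $\qhat=\qhat_{n+1}$. Subjects with $\Delta_i=0$ add
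nothing to either sum, so $\qhat$ is the threshold in Yang and Zhao's equation~(2),
written with the denominator cleared. The other $\qhat_j$ appear only in the proof.

\begin{assumption}[Independent censoring]\label{as:indep}
Given $X$, the censoring time $C$ is independent of $(T,\varepsilon)$.
\end{assumption}

\begin{assumption}[Positivity]\label{as:pos}
Almost surely, $G(\tstar\mid X)\ge g_{\min}$.
\end{assumption}

\begin{assumption}[Sample splitting]\label{as:split}
The $n+1$ subjects are i.i.d.\ and independent of $\Dtr$, which determines $\pi$
and $\Ghat$.
\end{assumption}

\noindent Every probability and expectation below is conditional on $\Dtr$. Yang
and Zhao also condition on $\{\Ghat\ge g_{\min}\}$, which always holds for the
floored estimate.

\section{A coverage floor from leave-one-out misses}
\label{sec:floor}

Call subject $j$ \emph{missed} if $V_j>\qhat_j$, and let $M_j$ be the indicator of
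this event. The miscoverage probability of the procedure is $\E[M_{n+1}]$. We need
only one fact about the thresholds, and it holds for every sample.

\begin{lemma}[Weight of the missed subjects]\label{lem:loo}
For any real scores $V_i$, tied or not, and any numbers $0\le W_i\le A_i$,
\[
\sum_{i=1}^{n+1}W_iM_i\;\le\;\alpha\sum_{i=1}^{n+1}W_i .
\]
\end{lemma}

\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

The theorem comes from the expected value of this inequality.

\begin{theorem}[Yang and Zhao's floor, with an improved constant]\label{thm:main}
Suppose Assumptions~\ref{as:indep} to~\ref{as:split} hold, and set
\[
R=\frac{G(m\mid X)}{\Ghat(m\mid X)},\qquad \kappa=\E[R],\qquad
\Delta_w=\frac{1}{2\kappa}\,\E|R-\kappa| .
\]
Then $\kappa\ge\E[G(m\mid X)]\ge g_{\min}$, and for every $n$,
\begin{equation}\label{eq:floor}
\Prob\big(Y\in S_{\qhat}(X)\big)\;\ge\;1-\alpha-\Delta_w .
\end{equation}
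The penalty satisfies
\begin{equation}\label{eq:penalty}
\Delta_w\;\le\;\E|R-1|\;\le\;\frac1{g_{\min}}\,
\E\Big[\sup_{u\le\tstar}\big|\Ghat(u\mid X)-G(u\mid X)\big|\Big].
\end{equation}
\end{theorem}

\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

\noindent Theorem~1 of Yang and Zhao is this statement with the larger constant
$g_{\min}^{-2}$ on the right of \eqref{eq:penalty}, so it follows in full.

\section{Discussion and limitations}
\label{sec:discussion}

The proof shows what each assumption is for. Sample splitting makes the subjects
independent and interchangeable. Independent censoring identifies the conditional
mean of the test subject's weight. Positivity serves only to bound $\kappa$ from
below, since \eqref{eq:penalty} uses the floor on $\Ghat$ and no lower bound on
$G$. As $\kappa\ge\Prob(\Delta=1)$, both \eqref{eq:floor} and \eqref{eq:penalty}
stay true without Assumption~\ref{as:pos}, provided $\Prob(\Delta=1)>0$. A failure
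of positivity is then paid for through $\Delta_w$.

We improve the bound on $\Delta_w$ but not the floor \eqref{eq:floor} itself. The
penalty still involves the unknown $G$, and the guarantee is still an average over
calibration samples. Nothing here bears on Yang and Zhao's empirical findings about
unweighted calibration.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.2em}\setlength{\itemindent}{-1.2em}%
\setlength{\itemsep}{0pt}\setlength{\parsep}{0pt}}
\item A. N. Angelopoulos, S. Bates, A. Fisch, L. Lei and T. Schuster. Conformal
risk control. In \emph{International Conference on Learning Representations}, 2024.
\item R. F. Barber, E. J. Cand\`es, A. Ramdas and R. J. Tibshirani. Conformal
prediction beyond exchangeability. \emph{Annals of Statistics}, 51(2):816--845,
2023.
\item R. F. Barber and R. J. Tibshirani. Unifying different theories of conformal
prediction. arXiv:2504.02292, 2025.
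\item M. T. Harrison. Conservative hypothesis tests and confidence intervals using
importance sampling. \emph{Biometrika}, 99(1):57--69, 2012.
\item Y. Jin, Z. Ren and E. J. Cand\`es. Sensitivity analysis of individual
treatment effects: a robust conformal inference approach. \emph{Proceedings of the
National Academy of Sciences}, 120(6):e2214889120, 2023.
\item L. Lei and E. J. Cand\`es. Conformal inference of counterfactuals and
individual treatment effects. \emph{Journal of the Royal Statistical Society
Series B}, 83(5):911--938, 2021.
\item Z. Li. Finite-sample optimal conformal prediction sets under covariate shift.
arXiv:2610.37866, 2026.
\item L. Mao. Conformal prediction for censored life history data.
arXiv:2611.15724, 2026.
\item M. Paul, A. K. Kuchibhotla and E. J. Tchetgen Tchetgen. Multiply robust
conformal risk control with coarsened data. arXiv:2508.15489, 2025.
\item J. M. Robins, A. Rotnitzky and L. P. Zhao. Estimation of regression
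coefficients when some regressors are not always observed. \emph{Journal of the
American Statistical Association}, 89(427):846--866, 1994.
\item R. J. Tibshirani, R. F. Barber, E. J. Cand\`es and A. Ramdas. Conformal
prediction under covariate shift. \emph{Advances in Neural Information Processing
Systems} 32, 2019.
\item S. Yang and W. Zhao. When does conformal calibration need censoring weights?
Cause-of-failure prediction sets under competing risks. arXiv:2610.08602, 2026.
\item M. Yi, Z. Xiao, H. J. Wang and Y. Tang. Survival conformal prediction under
random censoring. \emph{Stat}, 14(2):e70052, 2025.
\item M. Yin, C. Shi, Y. Wang and D. M. Blei. Conformal sensitivity analysis for
individual treatment effects. \emph{Journal of the American Statistical
Association}, 119(545):122--135, 2024.
\end{list}

\appendix

\section{Oracle weights, other atoms and per-cause coverage}
\label{sec:variants}

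If $\Ghat=G$ on $[0,\tstar]$, then $R=1$ and the floor is $1-\alpha$.

The proof asks only that the atom be a function of $(X,T,\varepsilon)$ with
$A\ge W$, so it also applies to $A=\what$. Enlarging the atom shrinks the set in
\eqref{eq:qhat} and cannot lower $\qhat$. Hence \eqref{eq:floor} holds for every
atom that is almost surely at least $\what$, including the constant $1/g_{\min}$.

For per-cause calibration, let $\qhat^{(\ell)}$ be the threshold $\qhat$ computed
with the weights $W_i\1\{Y_i=\ell\}$ and the same atom, and let
$S^{\mathrm M}(X)=\{\ell:1-\pi_\ell(X)\le\qhat^{(\ell)}\}$. Yang and Zhao's
class-conditional guarantee then needs no conditioning on class sizes.

\begin{corollary}[Per-cause floor]\label{cor:class}
Suppose Assumptions~\ref{as:indep} to~\ref{as:split} hold and $\Prob(Y=\ell)>0$.
Put $\kappa_\ell=\E[R\mid Y=\ell]$ and
$\Delta_w^{(\ell)}=\E[\,|R-\kappa_\ell|\mid Y=\ell\,]/(2\kappa_\ell)$. Then
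\[
\Prob\big(Y\in S^{\mathrm M}(X)\mid Y=\ell\big)\;\ge\;1-\alpha-\Delta_w^{(\ell)},
\]
and $\Delta_w^{(\ell)}$ obeys \eqref{eq:penalty} with the expectations conditional
on $Y=\ell$.
\end{corollary}

\begin{proof} See Appendix~\ref{sec:proofs}. \end{proof}

\section{Remarks on the argument}
\label{sec:remarks}

\begin{remark}[The order of the steps]\label{rem:order}
The test subject's censoring time has to be averaged out before the weight is
removed. Applying \eqref{eq:unweight} below with $W$ in place of $R$ would give the
penalty $\E(1-W/\kappa)_+\ge\Prob(\Delta=0)$, even for a perfect censoring model.
Averaging first replaces $W$ by $R$ at no cost and leaves only the model error.
\end{remark}

\begin{remark}[The constant is the best possible]\label{rem:sharp}
Fix $g=g_{\min}<1$. Let $T>\tstar$ always, and let $X$ be Bernoulli with mean
$p\in(0,1)$. When $X=1$ take $C=2\tstar$. When $X=0$ take $C=2\tstar$ with
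probability $g$ and $C=\tstar/2$ otherwise, independently of $(T,\varepsilon)$. On
$[0,\tstar]$ let $\Ghat(\cdot\mid x)=G(\cdot\mid0)$ for both values of $x$. Then
$R=1/g$ if $X=1$ and $R=1$ if $X=0$. The right side of \eqref{eq:penalty} is
$p(1-g)/g=\kappa-1$, while $\Delta_w=(1-p)(\kappa-1)/\kappa$. The ratio of
$\Delta_w$ to its bound is $(1-p)/\kappa$, which tends to $1$ as $p\to0$.
\end{remark}

\section{Deferred proofs}
\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:loo}]
If nobody is missed there is nothing to prove. Otherwise let $j$ be a missed
subject with the smallest score. Since $\qhat_j<V_j$, some $q<V_j$ satisfies the
inequality in \eqref{eq:qhat}. By the choice of $j$, no subject with $V_i\le q$ is
missed. Therefore
\begin{equation}\label{eq:chain}
\sum_iW_i(1-M_i)\;\ge\;\sum_{i\ne j}W_i\1\{V_i\le q\}
\;\ge\;(1-\alpha)\Big(\sum_{i\ne j}W_i+A_j\Big)
\;\ge\;(1-\alpha)\sum_iW_i ,
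\end{equation}
which rearranges to the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The bounds on $\kappa$ hold because $R\ge G(m\mid X)\ge G(\tstar\mid X)\ge
g_{\min}$. Write $z_+=\max(z,0)$. The variable $1-R/\kappa$ has mean zero, so
\begin{equation}\label{eq:parts}
\Delta_w\;=\;\E(1-R/\kappa)_+\;=\;\E(R/\kappa-1)_+ .
\end{equation}

\emph{Coverage.} Swapping subjects $j$ and $n+1$ preserves the law of the sample,
so each $(W_j,M_j)$ has the law of $(W,M)=(W_{n+1},M_{n+1})$. Taking expectations
in Lemma~\ref{lem:loo} gives $\E[WM]\le\alpha\,\E[W]$.

Now condition on the calibration sample and on the test subject's
$(X,T,\varepsilon)$. This fixes $M$ and $\what$. By Assumptions~\ref{as:indep}
and~\ref{as:split} the conditional mean of $\Delta$ is $G(m\mid X)$, so that of $W$
is $R$. The last inequality therefore reads
\begin{equation}\label{eq:key}
\E[RM]\;\le\;\alpha\kappa .
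\end{equation}
Since $0\le M\le1$, \eqref{eq:parts} and \eqref{eq:key} give
\begin{equation}\label{eq:unweight}
\Prob\big(Y\notin S_{\qhat}(X)\big)\;=\;\E[M]
\;=\;\E[RM]/\kappa+\E\big[(1-R/\kappa)M\big]\;\le\;\alpha+\Delta_w .
\end{equation}

\emph{The penalty.} If $\kappa\le1$, then $(1-R/\kappa)_+\le(1-R)_+$. If
$\kappa\ge1$, then $(R/\kappa-1)_+\le(R-1)_+$. In either case \eqref{eq:parts}
gives $\Delta_w\le\E|R-1|$. Finally
$|R-1|\le|\Ghat(m\mid X)-G(m\mid X)|/g_{\min}$ and $m\le\tstar$, which proves
\eqref{eq:penalty}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:class}]
Lemma~\ref{lem:loo} applies to the weights $W_i\1\{Y_i=\ell\}$, and now
$M=\1\{V>\qhat^{(\ell)}\}$. As $Y$ is a function of $(T,\varepsilon)$, the
derivation of \eqref{eq:key} gives
$\E[RM\1\{Y=\ell\}]\le\alpha\,\E[R\1\{Y=\ell\}]$, that is,
$\E[RM\mid Y=\ell]\le\alpha\kappa_\ell$. On $\{Y=\ell\}$ the variable $M$ is the
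indicator of $Y\notin S^{\mathrm M}(X)$. Equations \eqref{eq:parts} and
\eqref{eq:unweight} and the penalty step then apply with $\kappa_\ell$ in place of
$\kappa$ and all expectations conditional on $Y=\ell$.
\end{proof}

\end{document}
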